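\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\newcommand{\veps}{\varepsilon}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KR}{\mathrm{KR}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{Small Ball Probabilities Determine the Wasserstein Stability\\ of Hierarchical Gaussian Priors and Posteriors}
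\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical Gaussian prior on a function space is a mixture of Gaussian measures that are typically mutually singular. Coupling arguments bound the Wasserstein distance between two such priors, or between their posteriors, by the Wasserstein distance between the hyperpriors. We show that this loses a power, and we identify the metric that should replace it. For every Gaussian measure on a separable Banach space and every $\beta>1$, these distances are controlled by the integral probability metric of smoothness $\beta$ on hyperpriors if and only if the small ball function is $O(\veps^{-2/(\beta-1)})$. When this order is exact and the hyperparameter is an amplitude, the two distances agree up to a logarithm for all pairs of hyperpriors. As applications we obtain sharp rates for hyperparameter quadrature in nonlinear inverse problems, minimax rates for learning hierarchical priors from samples, and bounds for linear problems that hold uniformly in the noise level.
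\end{abstract}

\section{Introduction}
The amplitude, length scale and local variance of a Gaussian prior are seldom known, and in Bayesian inverse problems (BIPs) they are commonly given a distribution of their own \cite{DHS}. In practice that distribution is approximated. It may be replaced by a quadrature rule, as in integrated nested Laplace approximations \cite{RMC} (see \cite{RS} for hyperparameter marginalization in PDE models), or it may be estimated from training samples. This article determines how such perturbations reach the posterior.

Let $\mX$ be a separable Banach space and let $(\mu_\theta)_{\theta\in\Theta}$ be Gaussian measures on $\mX$, indexed by $\Theta=[0,1]^k$. A probability measure $\pi$ on $\Theta$, the {\it hyperprior}, and a {\it likelihood potential} $\Phi:\mX\to\R$ define a prior $\mu_\pi$ and a posterior $\nu_\pi$ by
\begin{equation}\label{bayes}
\mu_\pi=\int_\Theta\mu_\theta\,\dd\pi(\theta),\qquad
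\frac{\dd\nu_\pi}{\dd\mu_\pi}=\frac{e^{-\Phi}}{Z_\pi},\qquad Z_\pi=\mu_\pi(e^{-\Phi}).
\end{equation}
Here $\mu(f)=\int f\,\dd\mu$, and the data are suppressed from the notation. We ask for the size of the Wasserstein-1 distance $\W_1(\nu_\pi,\nu_{\pi'})$ in terms of $\pi$ and $\pi'$. The choice $\Phi=0$ gives the distance between the priors.

The Hellinger theory of BIPs \cite{Stuart} does not cover singular perturbations of the prior. Wasserstein bounds for these were obtained by Sprungk \cite{Sprungk}. Garbuno-I\~nigo, Helin, Hoffmann and Hosseini \cite{GHHH} extended them to locally Lipschitz potentials by means of integral probability metrics (IPMs). Later work treats generative priors \cite{HH} and lower bounds in terms of the evidence \cite{CL}. All of these results leave a distance between priors to be estimated. In \cite{GHHH} this is done by coupling, which gives a bound of order $|\theta-\theta'|$ for two Mat\'ern priors, and the conclusion of that paper raises the question of distances between hierarchical Gaussian fields. Coupling the hyperparameters first and the fields second gives
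\begin{equation}\label{naive}
\W_1(\nu_\pi,\nu_{\pi'})\lesssim \W_1(\pi,\pi').
\end{equation}
The same two-stage coupling defines the transport distances for Gaussian mixtures in \cite{CGT,DD}. To our knowledge nothing better than \eqref{naive} was available for singular components.

Two facts point in opposite directions. In finite dimensions Gaussian mixing is infinitely smoothing, which is why mixing measures can be recovered only at logarithmic rates \cite{Nguyen,DM}. In infinite dimensions a single draw usually reveals $\theta$. The map $\pi\mapsto\mu_\pi$ then preserves total variation, so there appears to be no smoothing at all. We prove that in $\W_1$ there is smoothing of a definite finite order. If $X$ is the underlying Gaussian element, this order is the number $\beta>1$ for which
\begin{equation}\label{exact}
\varphi(\veps):=-\log\PP(\|X\|\le\veps)\asymp\veps^{-2/(\beta-1)}\qquad(\veps\to0).
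\end{equation}
The right side of \eqref{naive} should be replaced by the IPM $\zeta_\beta(\pi,\pi')$ whose test functions have $\beta$ derivatives, a metric of Zolotarev's type \cite{Zol}.

Behind this is a statement about Gaussian measures alone. Gross \cite{Gross} proved that Gaussian averages of a bounded Lipschitz function $\psi$ on $\mX$ solve the heat equation, and in particular have one derivative in time. We find the exact regularity: $t\mapsto\E\psi(\sqrt t X)$ is locally of H\"older--Zygmund class $\CC^\beta$ for every Lipschitz $\psi$ precisely when $\varphi(\veps)\lesssim\veps^{-2/(\beta-1)}$. This adds a characterization of the small ball exponent to those by metric entropy \cite{KL,LL} and by quantization \cite{DFMS}.

The proof draws on several existing ideas. Splitting a perturbation into a Cameron--Martin shift and a small remainder is the mechanism of the asymptotic strong Feller property and of asymptotic couplings \cite{HM,HMS}. Writing a high derivative of a semigroup as a power of the first is classical \cite{Pazy}. Besov regularity has been derived from a balance of approximation and smoothness in \cite{DR,BC}. Our argument combines a nonlinear splitting at every scale with a telescoping sum in the convolution algebra of measures. This gives the endpoint exponent with no assumption on the geometry of $\mX$.

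\subsection{Main Contributions}
\begin{itemize}
\item Theorem~\ref{main} shows that $\W_1(\nu_\pi,\nu_{\pi'})\lesssim\zeta_\beta(\pi,\pi')$ holds for all smooth families with a given Cameron--Martin space if and only if $\varphi(\veps)\lesssim\veps^{-2/(\beta-1)}$. The covariances need not commute and $\Phi$ need only be locally Lipschitz, with at most exponential growth of the constant. Under \eqref{exact} the reverse inequality holds for amplitude mixtures, up to a logarithm.
\item Section~\ref{sec:app} gives matching upper and lower rates. With $k$ hyperparameters of order $\beta$, the best $n$-point quadrature has error $n^{-\beta/k}$, whereas \eqref{naive} gives $n^{-1/k}$. The minimax error with $N$ training samples is $N^{-\min(\beta/k,1/2)}$ when $\beta/k\ne1/2$. We compute the exponent for the Mat\'ern family of \cite{GHHH}. For linear problems we also give a bound, on average over the data, that is independent of the forward map and the noise level.
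\end{itemize}

\subsection{Outline}
Section~\ref{sec:prelim} introduces the Gaussian tools and the metrics. Section~\ref{sec:theory} states and proves the main theorem, and Section~\ref{sec:app} contains the applications.

\section{Gaussian Measures, Small Balls and IPMs}\label{sec:prelim}
Let $\gamma\neq\delta_0$ be a centered Gaussian measure on $\mX$ with Cameron--Martin space $(H,|\cdot|)$ and Cameron--Martin unit ball $B_H$. Write $X=\sum_j\xi_je_j\sim\gamma$, where $(e_j)$ is an orthonormal basis of $H$ and the $\xi_j$ are independent standard normal variables. For a bounded operator $T$ on $H$ put $TX=\sum_j\xi_jTe_j$. We use the following standard facts \cite{Bog,vdV}.
\begin{itemize}
\item The set $B_H$ is compact in $\mX$, and $\|h\|\le2\E\|X\|\,|h|$ for $h\in H$.
\item The series $TX$ converges, and $\E q(TX)\le\|T\|\,\E q(X)$ for every continuous seminorm $q$. If $\|T\|\le1$, then $\PP(\|TX\|\le\veps)\ge\PP(\|X\|\le\veps)$ (Anderson).
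\item We have $\E q(X)^2\le C(\E q(X))^2$, and $\E e^{q(X)}$ is bounded in terms of $\E q(X)$ (Fernique).
\item If $g$ is measurable and $|g(x+h)-g(x)|\le\lambda|h|$ for all $x\in\mX$ and $h\in H$, then $\Var g(X)\le\lambda^2$ (Poincar\'e).
\end{itemize}
For $p=(m,\Sigma)$, with $m\in\mX$ and $\Sigma\ge0$ bounded and self-adjoint on $H$, let $\gamma_p=\Law(m+\Sigma^{1/2}X)$. Then $\gamma_p*\gamma_{p'}=\gamma_{p+p'}$. Boundedly invertible operators $\Sigma$ give exactly the Gaussian measures whose Cameron--Martin space equals $H$ as a set.

Small balls will enter through Peetre's $K$-functional and its mean,
\[
K_\lambda(x)=\min_{h\in H}\big(\|x-h\|+\lambda|h|\big),\qquad \kappa(\lambda)=\E K_\lambda(X),\qquad\lambda>0 .
\]
The function $K_\lambda$ is an equivalent norm on $\mX$, with $K_\lambda(x)\le\|x\|$ and $K_\lambda(h)\le\lambda|h|$. Hence
\begin{equation}\label{var}
\Var K_\lambda(X)\le\lambda^2 .
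\end{equation}
Let $\mathcal E(\veps)$ be the logarithm of the least number of $\veps$-balls of $\mX$ that cover $B_H$.

\begin{proposition}[\cite{KL,LL}]\label{KLL}
Let $\beta>1$. As $\veps\to0$, we have $\varphi(\veps)\lesssim\veps^{-2/(\beta-1)}$ if and only if $\mathcal E(\veps)\lesssim\veps^{-2/\beta}$. The same holds with $\asymp$ in both places.
\end{proposition}

\begin{lemma}\label{kappa}
For all $\veps,\lambda>0$,
\begin{equation}\label{borell}
\kappa(\lambda)\le\veps+\lambda\big(1+\sqrt{2\varphi(\veps)}\big).
\end{equation}
For $\beta>1$, we have $\varphi(\veps)\lesssim\veps^{-2/(\beta-1)}$ if and only if $\kappa(\lambda)\lesssim\lambda^{1-1/\beta}$ on $(0,1]$. Under \eqref{exact}, $\kappa(\lambda)\asymp\lambda^{1-1/\beta}$ on $(0,1]$.
\end{lemma}

\begin{proof}
By Borell's isoperimetric inequality, for $t\ge0$ the element $X$ lies within distance $\veps$ of $(\sqrt{2\varphi(\veps)}+t)B_H$ with probability at least $\PP(\xi_1\le t)$. Integrating in $t$ gives \eqref{borell}. The choice $\veps=\lambda^{1-1/\beta}$ proves the forward implication.

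For the rest we use the packing argument behind the dual Sudakov inequality \cite{LT}. Let $h_1,\dots,h_n$ be a maximal subset of $B_H$ with $K_\lambda(h_i-h_j)>\delta$ for $i\neq j$, and put $t=4\kappa(\lambda)/\delta$. The sets $th_i+\{K_\lambda\le2\kappa(\lambda)\}$ are disjoint. By the Cameron--Martin formula, symmetry and Markov's inequality, each has $\gamma$-measure at least $\frac12e^{-t^2/2}$. So $n\le2e^{t^2/2}$. By maximality, every point of $B_H$ lies within distance $\delta$ of some $h_i+(\delta/\lambda)B_H$. Therefore
\[
\mathcal E(2\delta)\le\mathcal E(\lambda)+\log2+8\kappa(\lambda)^2/\delta^2 .
\]
If $\kappa(\lambda)\lesssim\lambda^{1-1/\beta}$, take $\delta=\lambda/4$ and sum over dyadic $\lambda$ to get $\mathcal E(\veps)\lesssim\veps^{-2/\beta}$. If $\mathcal E(\veps)\asymp\veps^{-2/\beta}$, take $\delta=c\lambda$ with $c$ small to get $\kappa(\lambda)\gtrsim\lambda^{1-1/\beta}$. Proposition~\ref{KLL} completes the proof.
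\end{proof}

Next we define the metrics. Fix $a\ge1$ and let $w(u)=e^{a\|u\|}$. Let $\mathcal L$ be the class of $\psi:\mX\to\R$ with
\[
|\psi(u)|\le w(u),\qquad|\psi(u)-\psi(v)|\le\big(w(u)\vee w(v)\big)\|u-v\| .
\]
For signed measures put
\[
\|\eta\|_\TV=\int w\,\dd|\eta|,\qquad\|\eta\|_\KR=\sup_{\psi\in\mathcal L}\eta(\psi)\le\|\eta\|_\TV .
\]
The weighted Kantorovich--Rubinstein norm $\|\cdot\|_\KR$ plays the role of the adapted IPMs of \cite{GHHH}. Since $w(u+x)\le w(u)w(x)$, we have $\psi(\cdot+x)/w(x)\in\mathcal L$ for $\psi\in\mathcal L$. It follows that
\begin{equation}\label{module}
\|\eta*\eta'\|_\TV\le\|\eta\|_\TV\|\eta'\|_\TV,\qquad\|\eta*\eta'\|_\KR\le\|\eta\|_\KR\|\eta'\|_\TV .
\end{equation}
For random elements $Y,Y'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{couple}
\|\Law Y-\Law Y'\|_\KR\le\big(\E[w(Y)^2+w(Y')^2]\big)^{1/2}\big(\E\|Y-Y'\|^2\big)^{1/2}.
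\end{equation}
The operator square root is Lipschitz on $\{\Sigma\ge R^{-1}\}$. So for means of norm at most $R$ and covariances between $R^{-1}$ and $R$,
\begin{equation}\label{lip}
\|\gamma_{m,\Sigma}-\gamma_{m',\Sigma'}\|_\KR\le C\big(\|m-m'\|+\|\Sigma-\Sigma'\|\big),
\end{equation}
where $C$ depends only on $a$, $R$ and a bound for $\E\|X\|$.

On $\Theta$ we allow a separate order $\beta_i>1$ for each coordinate. Write $\bb=(\beta_1,\dots,\beta_k)$, let $M$ be the least integer larger than $\max_i\beta_i$, and set
\[
\Delta_z^Mf(x)=\sum_{j=0}^M(-1)^{M-j}\binom Mjf(x+jz),\qquad\rho=\Big(\sum_{i=1}^k\frac1{\beta_i}\Big)^{-1}.
\]
Let $\Delta^M_{h,i}$ denote the difference with step $h>0$ in the $i$th coordinate. The H\"older--Zygmund space $\CC^\bb$ consists of the continuous $f$ on $\Theta$ with
\[
\|f\|_{\CC^\bb}=\|f\|_\infty+\max_i\sup_{\theta,h}h^{-\beta_i}|\Delta^M_{h,i}f(\theta)|<\infty ,
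\]
where only differences with all nodes in $\Theta$ are taken. The associated IPM is
\[
\zeta_\bb(\pi,\pi')=\sup\{\pi(f)-\pi'(f):\|f\|_{\CC^\bb}\le1\}.
\]
If all $\beta_i$ equal $\beta$, we write $\CC^\beta$ and $\zeta_\beta$, and then $\rho=\beta/k$. For noninteger $\beta$ this is the usual H\"older space. The next lemma is standard approximation theory.

\begin{lemma}\label{approx}
Let $\pi$ be any probability measure on $\Theta$. The following hold with $C=C(\bb)$.
\begin{enumerate}[label=(\roman*)]
\item For each $n$ there is a probability measure $\pi_n$ with at most $n$ atoms and $\zeta_\bb(\pi,\pi_n)\le Cn^{-\rho}$.
\item The empirical measure $\hat\pi_N$ of $N\ge2$ independent samples satisfies $\E\zeta_\bb(\pi,\hat\pi_N)\le CN^{-\min(\rho,1/2)}$, with an extra factor $\log N$ if $\rho=1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge0$ cut the $i$th edge of $\Theta$ into $2^{\lceil j/\beta_i\rceil}$ equal parts. This gives nested partitions into $n_j\asymp2^{j/\rho}$ boxes. Let $\|f\|_{\CC^\bb}\le1$. On each box let $f_j$ be the tensor product interpolant of $f$ at equally spaced nodes, of degree less than $M$ in each variable. Whitney's theorem \cite{DL}, applied to one variable at a time, gives $|f-f_j|\le C2^{-j}$ on each closed box.

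By Carath\'eodory's theorem, the restriction of $\pi$ to a box can be replaced by a positive measure on at most $M^k+1$ points of the closed box without changing the integrals of these polynomials. This proves (i).

For (ii), put $f_{-1}=0$ and expand $f_j-f_{j-1}$ in rescaled monomials on each box $B$. The coefficients are $O(2^{-j})$, so
\[
\E\sup_f|(\hat\pi_N-\pi)(f_j-f_{j-1})|\le C2^{-j}\sum_B\sqrt{\pi(B)/N}\le C2^{-j}\sqrt{n_j/N}.
\]
Sum over $j\le J$, where $2^J\asymp N^\rho$, and add the remainder $C2^{-J}$.
\end{proof}

\section{Perturbation Theory for Hierarchical Posteriors}\label{sec:theory}
We state the main theorem in Section~\ref{sec:ass}. Section~\ref{sec:param} proves that Gaussian measures depend smoothly on their parameters, and Section~\ref{sec:hyper} turns this into a bound for posteriors. The converse statements are proved in Section~\ref{sec:lower}. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they do not depend on the hyperpriors.

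\subsection{Assumptions and the Main Theorem}\label{sec:ass}

\begin{assumption}\label{ass}
There are constants $A,R\ge1$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item (Admissible potential) For all $u,v\in\mX$,
\[
\Phi(u)\ge-A(1+\|u\|),\qquad|\Phi(u)-\Phi(v)|\le Ae^{A(\|u\|\vee\|v\|)}\|u-v\| .
\]
\item (Common Cameron--Martin space) We have $\mu_\theta=\gamma_{p(\theta)}$, where $p(\theta)=(m_\theta,\Sigma_\theta)$ is norm continuous, $\|m_\theta\|\le R$ and $R^{-1}\le\Sigma_\theta\le R$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Part (i) covers least squares potentials whose forward map has an exponentially growing local Lipschitz constant. Write $Z_\theta$ and $\nu_\theta$ for the evidence and posterior under $\mu_\theta$. A fixed ball carries half the mass of every $\mu_\theta$, and $\mu_\theta(e^{-2\Phi})\le C$ by Fernique's theorem. Hence
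\begin{equation}\label{mix}
c\le Z_\theta\le C,\qquad\nu_\theta(|g|)\le C\mu_\theta(g^2)^{1/2},\qquad\nu_\pi=\int\nu_\theta\,\frac{Z_\theta}{Z_\pi}\,\dd\pi(\theta).
\end{equation}
The simplest example is the {\it amplitude family} $\mu_\theta=\Law(e^\theta X)$, $\theta\in[0,1]$.

\begin{theorem}\label{main}
Let $\gamma\ne\delta_0$ be a centered Gaussian measure on a separable Banach space, and let $\beta>1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\varphi(\veps)\lesssim\veps^{-2/(\beta-1)}$ as $\veps\to0$.
\item For every $k$, every family $\mu_\theta=\gamma_{0,\Sigma_\theta}$ with $\theta\mapsto\Sigma_\theta$ of class $C^\infty$ in operator norm, and every admissible $\Phi$, there is $C$ such that
\begin{equation}\label{upper}
\W_1(\nu_\pi,\nu_{\pi'})\le C\zeta_\beta(\pi,\pi')\qquad\text{for all }\pi,\pi'.
\end{equation}
\item Inequality \eqref{upper} holds for the amplitude family and one admissible $\Phi$.
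\item For every Lipschitz $\psi:\mX\to\R$, the function $\theta\mapsto\E\psi(e^\theta X)$ belongs to $\CC^\beta$ on $[0,1]$.
\end{enumerate}
Moreover, suppose that \eqref{exact} holds. Then for the amplitude family and every admissible $\Phi$, the distance $W=\W_1(\nu_\pi,\nu_{\pi'})$ satisfies
\begin{equation}\label{two}
cW\le\zeta_\beta(\pi,\pi')\le CW\log(e+1/W)\qquad\text{for all }\pi\ne\pi'.
\end{equation}
\end{theorem}

\begin{remark}
On a Hilbert space, \eqref{exact} holds when the covariance eigenvalues are of order $j^{-\beta}$. For Brownian motion in $C[0,1]$ we have $\varphi(\veps)\asymp\veps^{-2}$, so $\beta=2$. Thus the expectation of a Lipschitz path functional has a derivative of Zygmund class with respect to the amplitude, and no larger exponent holds for all such functionals.
\end{remark}

\subsection{Perturbations of the Hyperparameter}\label{sec:param}
A {\it direction} is a pair $z=(v,S)$, with $v\in\mX$ and $S$ bounded and self-adjoint on $H$. Define
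\[
E_\lambda(z)=K_\lambda(v)+\E K_\lambda(SX),\qquad|z|_\beta=\|v\|+\|S\|+\sup_{0<\lambda\le1}\lambda^{1/\beta-1}E_\lambda(z).
\]
Let $\V_\beta$ be the normed space of directions with $|z|_\beta<\infty$. By Lemma~\ref{kappa}, condition (a) of Theorem~\ref{main} implies
\begin{equation}\label{allS}
|(0,S)|_\beta\le C\|S\|\qquad\text{for every }S .
\end{equation}
The space $\V_\beta$ may also contain shifts $v\notin H$. In this subsection all constants depend only on $a$, $\beta$, $M$, $R$ and a bound for $\E\|X\|$.

\begin{theorem}\label{smooth}
Let $M>\beta>1$ with $M$ an integer. Let $p=(m,\Sigma)$ with $R^{-1}\le\Sigma\le R$, and let $|z|_\beta\le1/(2MR)$. Then
\[
\Big\|\sum_{j=0}^M(-1)^{M-j}\binom Mj\gamma_{p+jz}\Big\|_\KR\le Cw(m)\,|z|_\beta^\beta .
\]
\end{theorem}

The measures in this sum may be pairwise singular, in which case there is no cancellation in total variation. The proof rests on the following splitting of a first difference.

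\begin{lemma}\label{split}
Let $q=(0,\Sigma)$ and $z=(v,S)$, where $\|v\|\le R$ and both $\Sigma$ and $\Sigma+S$ lie between $R^{-1}$ and $R$. For every $\lambda>0$ there is a signed measure $\tau$ with
\[
\|\gamma_{q+z}-\gamma_q-\tau\|_\KR+\lambda\|\tau\|_\TV\le CE_\lambda(z).
\]
\end{lemma}

\begin{proof}
We may assume $z\ne0$, so that $E_\lambda(z)>0$. Put $r=(2R)^{-1/2}$. Let $X'$ and $X''$ be copies of $X$, and for $t\in[0,1]$ let $Y_t\sim\gamma_{tv,\Sigma+tS-2r^2I}$, all three independent. Set
\[
U_t=Y_t+rX'+rX''\sim\gamma_{q+tz},\qquad V=v+\frac1{2r}SX' .
\]
Fix a dense sequence in $H$ that starts with $0$. Let $g$ be its first term satisfying $\|V-g\|+\lambda|g|\le2K_\lambda(V)$. Then $g$ is a measurable function of $X'$, $\|g\|\le3\|V\|$, and
\begin{equation}\label{gbound}
(\E\|V-g\|^2)^{1/2}+\lambda(\E|g|^2)^{1/2}\le CE_\lambda(z).
\end{equation}
For $s>0$ with $t+s\le1$, write $\gamma_{q+(t+s)z}-\gamma_{q+tz}=D_1+D_2+D_3$, where
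\begin{gather*}
D_1=\gamma_{q+(t+s)z}-\Law(U_t+sV),\qquad D_2=\Law(U_t+sV)-\Law(U_t+sg),\\
D_3=\Law(U_t+sg)-\Law(U_t).
\end{gather*}
The element $U_t+sV$ is Gaussian with parameters $\big((t+s)v,\ \Sigma+(t+s)S+s^2S^2/(4r^2)\big)$. So $\|D_1\|_\KR\le Cs^2$ by \eqref{lip}. By \eqref{couple}, \eqref{gbound} and Fernique's theorem, $\|D_2\|_\KR\le CsE_\lambda(z)$.

To treat $D_3$, first take a deterministic $h\in H$. Let $f_0,f_1$ be densities of $rX$ and $rX+h$ with respect to a common measure. The Cameron--Martin formula gives
\[
\int(\sqrt{f_1}-\sqrt{f_0})^2=2-2e^{-|h|^2/(8r^2)}\le\frac{|h|^2}{4r^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\int w|f_1-f_0|\le\frac{|h|}{2r}\Big(2\int w^2(f_0+f_1)\Big)^{1/2}\le Cw(h)|h| .
\]
Since $X''$ is independent of $(Y_t,X')$, we may condition on the latter and take $h=sg$. This yields
\[
\|D_3\|_\TV\le Cs\,\E\big[w(Y_t+rX')\,w(g)\,|g|\big]\le CsE_\lambda(z)/\lambda .
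\]
Finally choose an integer $n$ with $s=1/n\le E_\lambda(z)$. Sum over $t=0,s,\dots,1-s$, and let $\tau$ be the sum of the terms $D_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
By \eqref{module} we may assume $m=0$. Put $h=|z|_\beta$, which we may take to be positive, and let $\eta=\gamma_{p/M+z}-\gamma_{p/M}$. Parameters add under convolution, so by the binomial theorem the measure to be estimated is exactly $\eta^{*M}$. Apply Lemma~\ref{split} with $2MR$ in place of $R$ and with $\lambda=2^{-j\beta}$, $j\ge0$. We obtain measures $\tau_j$ with
\[
\|\eta-\tau_j\|_\KR\le Ch\,2^{-j(\beta-1)},\qquad\|\tau_j\|_\TV\le Ch\,2^j .
\]
Choose $J\ge0$ with $1/2<2^Jh\le1$ and write
\[
\eta^{*M}=(\eta^{*M}-\tau_J^{*M})+\sum_{j=1}^J(\tau_j^{*M}-\tau_{j-1}^{*M})+\tau_0^{*M}.
\]
Factoring a difference of $M$th powers and using \eqref{module} gives
\[
\|\tau^{*M}-\tilde\tau^{*M}\|_\KR\le M\|\tau-\tilde\tau\|_\KR\big(\|\tau\|_\TV\vee\|\tilde\tau\|_\TV\big)^{M-1}.
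\]
Since $\|\eta\|_\TV\le C$ and $\|\tau_J\|_\TV\le C$, we conclude that
\[
\|\eta^{*M}\|_\KR\le Ch\,2^{-J(\beta-1)}+Ch^M\sum_{j=0}^J2^{j(M-\beta)}\le Ch^\beta .
\]
The last step uses $M>\beta$.
\end{proof}

\begin{remark}
The shift $g$ in Lemma~\ref{split} is a nonlinear function of the field. Taking instead a truncated series expansion would lose the endpoint exponent in the supremum norm. For Brownian motion, the best remainder after $n$ terms is of order $\sqrt{\log n/n}$ \cite{KuL}, while the exponent $\beta=2$ corresponds to $n^{-1/2}$.
\end{remark}

We also need the estimate along curves.

\begin{corollary}\label{curve}
Let $p(t)=(m_t,\Sigma_t)$ be defined on an interval $I$, with $R^{-1}\le\Sigma_t\le R$. Suppose that its increments lie in $\V_\beta$ and that it has continuous derivatives in $\V_\beta$ with $|p^{(r)}(t)|_\beta\le L$ for $1\le r\le M$, where $L\ge1$. Then for $\psi\in\mathcal L$ the function $F(t)=\gamma_{p(t)}(\psi)$ satisfies
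\[
|\Delta_h^MF(t)|\le C\sup_{s\in I}w(m_s)\,(Lh)^\beta\qquad\text{whenever }[t,t+Mh]\subset I .
\]
\end{corollary}

\begin{proof}
By rescaling the parameter and using \eqref{module}, we may assume $L=1$, $t=0$ and $m_0=0$ when $Lh$ is below a small constant. For larger $Lh$ the bound is trivial.

Let $z_r=p^{(r)}(0)/r!$. On a cube of fixed small size around the origin of $\R^{M-1}$, define $f(x)=\gamma_{p(0)+\sum_rx_rz_r}(\psi)$. By Taylor's formula and \eqref{lip},
\[
F(s)=f(s,s^2,\dots,s^{M-1})+O(s^M).
\]
The function $f$ is continuous and bounded by $C$. Theorem~\ref{smooth}, with $2R$ in place of $R$, gives $|\Delta_y^Mf|\le C|y|^\beta$ for all steps $y$. By the equivalence of moduli of smoothness and $K$-functionals on a cube \cite{JS}, we can write $f=f_0+f_1$ with $\|f_0\|_\infty\le Ch^\beta$ and $\|f_1\|_{C^M}\le Ch^{\beta-M}$. The chain rule now gives
\[
|\Delta_h^MF(0)|\le2^M\|f_0\|_\infty+Ch^M\|f_1\|_{C^M}+Ch^M\le Ch^\beta.\qedhere
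\]
\end{proof}

\subsection{Perturbations of the Hyperprior}\label{sec:hyper}
Call the family $(\mu_\theta)$ {\it smooth of order $\bb$} if, for each $i$, the curves $\theta_i\mapsto p(\theta)$ satisfy the hypotheses of Corollary~\ref{curve} with exponent $\beta_i$, uniformly in the other coordinates.

\begin{theorem}\label{post}
If the family is smooth of order $\bb$, then for all $\pi,\pi'$,
\[
\|\mu_\pi-\mu_{\pi'}\|_\KR\le C\zeta_\bb(\pi,\pi')\qquad\text{and}\qquad\W_1(\nu_\pi,\nu_{\pi'})\le C\zeta_\bb(\pi,\pi').
\]
\end{theorem}

\begin{proof}
For $\psi\in\mathcal L$ let $F(\theta)=\mu_\theta(\psi)$. By \eqref{lip} and Corollary~\ref{curve}, $\|F\|_{\CC^\bb}\le C$. Since $\mu_\pi(\psi)=\pi(F)$, the first bound follows.

We pass to posteriors as in \cite{Sprungk,GHHH}. Take $a=2A+1$, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. By Assumption~\ref{ass}(i), both $e^{-\Phi}$ and $\psi e^{-\Phi}$ belong to $C\mathcal L$. Furthermore
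\[
\nu_\pi(\psi)-\nu_{\pi'}(\psi)=\frac{(\mu_\pi-\mu_{\pi'})(\psi e^{-\Phi})-\nu_{\pi'}(\psi)\,(\mu_\pi-\mu_{\pi'})(e^{-\Phi})}{Z_\pi}.
\]
By \eqref{mix}, $Z_\pi\ge c$ and $|\nu_{\pi'}(\psi)|\le C$. So the second bound follows from the first and Kantorovich duality.
\end{proof}

\subsection{Lower Bounds and Proof of the Main Theorem}\label{sec:lower}
Lower bounds come from estimators of $\theta$ that are Lipschitz functions of the field.

\begin{lemma}\label{low}
Let $\lambda,h_1,\dots,h_k>0$. Suppose that there are functions $T_i:\mX\to\R$ with
\begin{equation}\label{res}
\Lip(T_i)\le C_0h_i/\lambda,\qquad\sup_\theta\mu_\theta\big(|T_i-\theta_i|^2\big)\le C_0h_i^2 .
\end{equation}
Put $d(\theta,\theta')=\sum_i|\theta_i-\theta_i'|/h_i$. If $\pi'$ is supported on a finite set $F$, then
\[
\W_1(\nu_\pi,\nu_{\pi'})\ge\lambda\Big(c\int d(\theta,F)\,\dd\pi(\theta)-C\Big),
\]
where $c$ and $C$ depend only on $C_0$, $k$ and the constants in \eqref{mix}.
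\end{lemma}

\begin{proof}
With $T=(T_1,\dots,T_k)$, the function $\psi(u)=\lambda\,d(T(u),F)$ is $kC_0$-Lipschitz. By \eqref{mix} and \eqref{res}, $|\nu_\theta(\psi)-\lambda d(\theta,F)|\le C\lambda$. Using \eqref{mix} again, $\nu_{\pi'}(\psi)\le C\lambda$ and $\nu_\pi(\psi)\ge c\lambda\int d(\theta,F)\,\dd\pi-C\lambda$. Subtract these bounds.
\end{proof}

Call the family {\it resolvable of order $\bb$} if \eqref{res} can be satisfied for every $\lambda\in(0,1]$ with $h_i=\lambda^{1/\beta_i}$ and a fixed $C_0$. For the amplitude family there is a universal estimator, namely
\begin{equation}\label{T}
T(u)=\log\Big(1\vee\frac{K_\lambda(u)}{\kappa(\lambda)}\Big).
\end{equation}
It is $1/\kappa(\lambda)$-Lipschitz, and $|T(e^\theta X)-\theta|\le e\,|K_\lambda(X)/\kappa(\lambda)-1|$. By \eqref{var} it satisfies \eqref{res} with $h=\lambda/\kappa(\lambda)$ and $C_0=e^2$. In particular, under \eqref{exact} the amplitude family is resolvable of order $\beta$.

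\begin{proof}[Proof of Theorem~\ref{main}]
{\it The equivalences.} Assume (a). By \eqref{allS}, each family in (b) is smooth of order $(\beta,\dots,\beta)$. So Theorem~\ref{post} gives (b), and Corollary~\ref{curve} gives (d). Clearly (b) implies (c).

Assume (d). Apply the uniform boundedness principle to the functionals $\psi\mapsto h^{-\beta}\Delta_h^M[\mu_\cdot(\psi)](\theta)$ on the Banach space of Lipschitz functions vanishing at $0$. It gives $\|\mu_\cdot(\psi)\|_{\CC^\beta}\le C\Lip(\psi)$ on that space, and hence (c) with $\Phi=0$.

Assume (c). Let $\pi$ be uniform on $[0,1]$ and take $\pi_n$ from Lemma~\ref{approx}(i). The mean distance under $\pi$ to any $n$ points is at least $1/(4n)$. So Lemma~\ref{low} with the estimator \eqref{T} gives
\[
c\,\kappa(\lambda)/n-C\lambda\le\W_1(\nu_\pi,\nu_{\pi_n})\le Cn^{-\beta}.
\]
Taking $n=\lceil\lambda^{-1/\beta}\rceil$ yields $\kappa(\lambda)\le C\lambda^{1-1/\beta}$ for $\lambda\le1$. By Lemma~\ref{kappa}, (a) holds.

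{\it The two-sided bound.} Assume \eqref{exact}. Only the second inequality in \eqref{two} remains to be proved. For $0<h\le1$, and for finite signed measures $\eta$ on $[0,1]$, put
\[
\mathcal F_h=\{f\in C^M(\R):\|f^{(r)}\|_\infty\le h^{-r},\ 0\le r\le M\},\qquad D(\eta)=\sup_{0<h\le1}\sup_{f\in\mathcal F_h}h^\beta\eta(f).
\]
Note that $D(\eta)<\infty$. We first show that $D(\eta)\le CW$ for $\eta=\pi/Z_\pi-\pi'/Z_{\pi'}$.

Let $f\in\mathcal F_h$. Multiplying by a fixed cutoff, we get $\tilde f\in C\mathcal F_h$ that equals $f$ on $[0,1]$ and is supported in $[-1,2]$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\delta\in(0,1)$, to be fixed below, set $\lambda=(\delta h)^\beta$ and
\[
\psi(u)=\tilde f\Big(\log\frac{K_\lambda(u)}{\kappa(\lambda)}\Big)\chi\big(\log(\delta\|u\|)\big),\qquad\psi(0)=0 .
\]
By Lemma~\ref{kappa}, $\kappa(\lambda)\asymp(\delta h)^{\beta-1}$. Hence $\Lip(\psi)\le C/(h\kappa(\lambda))+C\le C_\delta h^{-\beta}$. Also, $\psi$ vanishes outside the ball of radius $e/\delta$. Since $\Phi$ is Lipschitz on bounded sets, $\Lip(\psi e^\Phi)\le C_\delta h^{-\beta}$ as well. Writing $F(\theta)=\E\psi(e^\theta X)$ for $\theta\in\R$, we obtain
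\begin{equation}\label{test}
\eta(F)=(\nu_\pi-\nu_{\pi'})(\psi e^\Phi)\le C_\delta h^{-\beta}W .
\end{equation}

We now compare $F$ with $\tilde f$, using constants that do not depend on $\delta$ or $h$. With $Y=K_\lambda(X)/\kappa(\lambda)$,
\[
F(\theta)=\E\big[\tilde f(\theta+\log Y)\,\chi(\theta+\log(\delta\|X\|))\big].
\]
Differentiating under the expectation shows that $g=\tilde f-F$ satisfies $\|g^{(M)}\|_\infty\le Ch^{-M}$. Next, $1\wedge|\log Y|\le2|Y-1|$, and $\E|Y-1|\le\lambda/\kappa(\lambda)\le C\delta h$ by \eqref{var}. Therefore
\[
\|g\|_\infty\le Ch^{-1}\E|Y-1|+C\,\PP\big(\delta\|X\|>e^{-2}\big)\le C\delta .
\]
The Landau--Kolmogorov inequality gives $\|g^{(r)}\|_\infty\le C\delta^{1-r/M}h^{-r}$ for $0\le r\le M$. That is, $g\in C\delta\,\mathcal F_{\delta^{1/M}h}$. Combining this with \eqref{test},
\[
h^\beta\eta(f)=h^\beta\eta(F)+h^\beta\eta(g)\le C_\delta W+C\delta^{1-\beta/M}D(\eta).
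\]
Since $M>\beta$, we can fix $\delta$ so that the last coefficient is at most $1/2$. Taking suprema gives $D(\eta)\le CW$.

The test functions $f=\pm1$ show that $|1/Z_\pi-1/Z_{\pi'}|\le D(\eta)$. Since
\[
\pi-\pi'=Z_\pi\eta+Z_\pi(1/Z_{\pi'}-1/Z_\pi)\pi',
\]
it follows that $D(\pi-\pi')\le CW$. Finally, a function $f$ with $\|f\|_{\CC^\beta}\le1$ extends to $\R$ with comparable norm. Its Littlewood--Paley decomposition has the form $\sum_{j\ge0}f_j$ with $f_j\in C2^{-j\beta}\mathcal F_{2^{-j}}$. Hence
\[
(\pi-\pi')(f)\le C\sum_{j\ge0}\min(W,2^{-j\beta})\le CW\log(e+1/W).\qedhere
\]
\end{proof}

\section{Applications}\label{sec:app}
We first derive sharp rates for quadrature and for learning, for any family that is smooth and resolvable of the same order. Section~\ref{sec:matern} checks these conditions for Mat\'ern fields. Section~\ref{sec:linear} removes the dependence on the evidence for linear problems.

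\subsection{Quadrature over Hyperparameters}

\begin{theorem}\label{quad}
Let the family be smooth and resolvable of order $\bb$, and let $\pi$ have a bounded density. Then
\[
\inf\{\W_1(\nu_\pi,\nu_{\pi'}):\pi'\text{ has at most $n$ atoms}\}\asymp n^{-\rho}.
\]
The upper bound needs only smoothness, holds for every $\pi$, and is achieved by a rule that does not depend on $\Phi$. The lower bound needs only resolvability, and its constant depends on the bound for the density.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{post} and Lemma~\ref{approx}(i). For the lower bound we use Lemma~\ref{low} with $h_i=\lambda^{1/\beta_i}$. If $F$ has at most $n$ points, the set $\{d(\cdot,F)\le t\}$ has volume at most $n(2t)^k\lambda^{1/\rho}$. Fix $t$ with $ct/2-C\ge1$, where $c$ and $C$ are the constants of that lemma. For $\lambda=(c'/n)^\rho$ with $c'$ small, this set has $\pi$-measure at most $1/2$. Then $\int d(\theta,F)\,\dd\pi\ge t/2$, so the distance is at least $\lambda$.
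\end{proof}

In particular, no quadrature rule converges exponentially in $\W_1$, even for an analytic hyperprior. For the amplitude family, allowing arbitrary Gaussian components can gain at most a logarithm.

\begin{proposition}\label{allmix}
Assume \eqref{exact}, consider the amplitude family, and let $\pi$ have a bounded density. There is $c>0$ such that every mixture $\eta$ of $n$ Gaussian measures on $\mX$, with any means and covariances, satisfies
\[
\W_1(\nu_\pi,\eta)\ge c\,n^{-\beta}(\log2n)^{-(\beta-1)/2}.
\]
\end{proposition}

\begin{proof}
Let $\eta_1,\dots,\eta_n$ be the components. Let $s_i^2$ be the supremum of $\Var_{\eta_i}\ell$ over linear functionals with $|\ell|\le K_\lambda$. The Poincar\'e inequality for $\eta_i$ gives $\Var_{\eta_i}K_\lambda\le s_i^2$. Choose such a functional $\ell_i$ with $\eta_i(|\ell_i|)\ge s_i/2$. The function
\[
\psi=\min_i|K_\lambda-\eta_i(K_\lambda)|-2\max_i|\ell_i|
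\]
is $3$-Lipschitz, and $\eta_i(\psi)\le0$ for every $i$.

On the other hand, $|\ell_i(h)|\le\lambda|h|$ on $H$, so $\ell_i(X)$ is centered Gaussian with variance at most $\lambda^2$. By \eqref{mix}, $\nu_\theta(\max_i|\ell_i|)\le C\lambda\sqrt{\log2n}$. By \eqref{mix} and \eqref{var}, $\nu_\theta(|K_\lambda-e^\theta\kappa(\lambda)|)\le C\lambda$. Since $\pi$ has a bounded density, the mean distance of $e^\theta\kappa(\lambda)$ from any $n$ numbers is at least $c\kappa(\lambda)/n$. Thus
\[
3\W_1(\nu_\pi,\eta)\ge\nu_\pi(\psi)\ge c\lambda^{1-1/\beta}/n-C\lambda\sqrt{\log2n}.
\]
Take $\lambda^{1/\beta}=c'/(n\sqrt{\log2n})$ with $c'$ small.
\end{proof}

\subsection{Learning Hierarchical Priors from Samples}
Suppose that the family is known, $\pi$ is unknown, and $u_1,\dots,u_N$ are independent samples from $\mu_\pi$. One option is the empirical prior studied in \cite{GHHH}, but in function space it converges very slowly. By Anderson's inequality and \eqref{mix}, a union of $N$ balls of radius $\veps$ has $\nu_\pi$-measure at most $C(Ne^{-\varphi(\sqrt R\veps)})^{1/2}$. Under \eqref{exact}, every measure with $N\ge2$ atoms is therefore at distance at least $c(\log N)^{-(\beta-1)/2}$ from $\nu_\pi$; compare \cite{DFMS,BLG}. Keeping the Gaussian layer gives an algebraic rate with no regularity assumption on $\pi$.

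\begin{theorem}\label{learn}
Let the family be smooth and resolvable of order $\bb$. If $\rho\ne1/2$, then
\[
\inf_{\hat\nu}\sup_\pi\E\,\W_1(\hat\nu,\nu_\pi)\asymp N^{-\min(\rho,1/2)},
\]
where the infimum is over all estimators based on $u_1,\dots,u_N$. If $\rho=1/2$, the same lower bound holds and the upper bound has an extra factor $\log N$.
\end{theorem}

\begin{proof}
Along $\lambda=2^{-j}$, the estimators in \eqref{res} converge to $\theta$ almost surely under $\mu_\theta$. So the samples determine the empirical measure $\hat\pi_N$ of their hyperparameters. The estimator $\hat\nu=\nu_{\hat\pi_N}$ attains the upper bound, by Theorem~\ref{post} and Lemma~\ref{approx}(ii).

For the lower bound $N^{-\rho}$, let $\pi$ be the empirical measure of $2N$ independent uniform points of $\Theta$, and draw the samples from $\mu_\pi$. Form $\pi'$ by independently redrawing those points that were not used to generate a sample. The samples have the same joint law with $\pi'$ as with $\pi$. By the triangle inequality, the maximal risk of any estimator is at least $\frac12\E\W_1(\nu_\pi,\nu_{\pi'})$. At least half the atoms of $\pi$ are uniform and independent of the support $F$ of $\pi'$. The volume bound in the proof of Theorem~\ref{quad} then gives $\E\int d(\theta,F)\,\dd\pi\ge t/4$ for $\lambda=(c'/N)^\rho$ and $c'=c'(t)$ small. For large fixed $t$, Lemma~\ref{low} gives $\E\W_1(\nu_\pi,\nu_{\pi'})\ge\lambda$.

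For the lower bound $N^{-1/2}$, fix $\theta\ne\theta'$ and let $\pi_\pm=(\frac12\pm\veps)\delta_\theta+(\frac12\mp\veps)\delta_{\theta'}$ with $\veps=cN^{-1/2}$. For small $c$, the two laws of the samples assign probabilities within $1/2$ of each other to every event. Resolvability gives $\nu_\theta\ne\nu_{\theta'}$, so by \eqref{mix} the two posteriors are at distance of order $\veps$. Le Cam's two-point bound finishes the proof.
\end{proof}

\subsection{Hierarchical Mat\'ern Fields}\label{sec:matern}
We begin with the two-parameter family of \cite[Sec.~4.2]{GHHH}. On $\mX=L^2([0,1]^d)$ let $\mu_\theta$ be centered Gaussian with covariance
\begin{equation}\label{matern}
e^{2\theta_1}(\theta_2-\Delta)^{-2\alpha},\qquad4\alpha>d .
\end{equation}
Here $\Delta$ is the Dirichlet Laplacian, and $\theta$ ranges over a compact rectangle in $\R\times(0,\infty)$, which we identify with $\Theta$.

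\begin{proposition}
For the family \eqref{matern}, any admissible $\Phi$, and any $\pi$ with bounded density, the error of the best $n$-point hyperprior is
\[
n^{-4\alpha/d+o(1)}\quad\text{if }d\le4,\qquad\text{and of exact order}\quad n^{-2\alpha/(d-2)}\quad\text{if }d\ge5 .
\]
\end{proposition}

\begin{remark}
For $d=2$ and $\alpha=1$ the rate is $n^{-2+o(1)}$, whereas \eqref{naive} gives $n^{-1/2}$. The change at $d=4$ reflects the known threshold for separating amplitude from length scale in a single realization \cite{Zhang,Anderes}.
\end{remark}

\begin{proof}
Let $\omega_j\asymp j^{2/d}$ be the eigenvalues of $-\Delta$, and let $\gamma$ have covariance $(-\Delta)^{-2\alpha}$. Then $\Sigma_\theta$ is diagonal, with entries $e^{2\theta_1}(1+\theta_2/\omega_j)^{-2\alpha}$. Given $\lambda\le1$, put $J=\lceil\lambda^{-d/(2\alpha)}\rceil$.

{\it Smoothness.} For diagonal $S$, splitting the series at $J$ gives
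\[
\E K_\lambda(SX)\le\Big(\sum_{j>J}\omega_j^{-2\alpha}S_j^2\Big)^{1/2}+\lambda\Big(\sum_{j\le J}S_j^2\Big)^{1/2}.
\]
Derivatives of $\Sigma_\theta$ in $\theta_1$ have $S_j=O(1)$, and the right side is $O(\lambda^{1-d/(4\alpha)})$. Derivatives of every positive order in $\theta_2$ have $S_j=O(j^{-2/d})$. The right side is then $O(\lambda^{1-(d-4)/(4\alpha)})$ for $d\ge5$, and $O(\lambda\sqrt{\log(e/\lambda)})$ for $d\le4$. So the family is smooth with $\beta_1=4\alpha/d$. We may take $\beta_2=4\alpha/(d-4)$ if $d\ge5$, and any finite $\beta_2$ if $d\le4$.

{\it Resolvability.} Let $u_j$ be the coefficients of $u$ in the eigenbasis. Take the index blocks $A_1=(J,2J]$ and $A_2=(LJ,LJ+J]$, where $L$ is a large fixed integer. For $b=1,2$ put
\[
q_b(u)^2=\frac1J\sum_{j\in A_b}\omega_j^{2\alpha}u_j^2,\qquad g_b(t)=\frac12\log\Big(\frac1J\sum_{j\in A_b}(1+t/\omega_j)^{-2\alpha}\Big).
\]
Under $\mu_\theta$, the variable $q_b^2$ has mean $e^{2\theta_1+2g_b(\theta_2)}\asymp1$ and variance $O(1/J)$. For small $c$, the statistic $\ell_b=\log(q_b\vee c)$ therefore estimates $\theta_1+g_b(\theta_2)$ with root mean square error $O(J^{-1/2})$. Its Lipschitz constant is $O(J^{-1/2}/\lambda)$.

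The derivative $-g_b'(t)$ is a weighted average of $\alpha/(\omega_j+t)$ over $A_b$. So for large $L$, both $|g_1'|$ and $|g_1'-g_2'|$ are of order $J^{-2/d}$. Define $T_2$ by projecting $\ell_1-\ell_2$ onto the range of $g_1-g_2$ and applying the inverse of $g_1-g_2$. Then put $T_1=\ell_1-g_1(T_2)$. These satisfy \eqref{res} with $h_1=J^{-1/2}$ and $h_2=J^{2/d-1/2}$.

For $d\ge5$ we have $h_i\asymp\lambda^{1/\beta_i}$, and Theorem~\ref{quad} applies with $\rho=4\alpha/(2d-4)$. For $d\le4$, keep $T_1$ and replace $T_2$ by a constant, with $h_2=1$. The proof of Theorem~\ref{quad} gives the lower bound $cn^{-\beta_1}$. The upper bound follows by letting $\beta_2\to\infty$.
\end{proof}

Our second example is nonstationary and uses the supremum norm. Let $\mX=C(\mathbb T^d)$ and let $X$ have covariance $(1-\Delta)^{-2\alpha}$ with $4\alpha>d$, so that $H$ is the Sobolev space $H^{2\alpha}$. Its unit ball has entropy of order $\veps^{-d/(2\alpha)}$ in the supremum norm, both on the torus and after restriction to a ball \cite{ET}. By Proposition~\ref{KLL}, \eqref{exact} holds with $\beta=4\alpha/d$ for $X$ and for these restrictions. Let
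\[
\mu_\theta=\Law\big(e^{\theta_1\chi_1+\dots+\theta_k\chi_k}X\big),
\]
where the $\chi_j$ are smooth and $\chi_j=\delta_{ij}$ on a ball $D_i$. The multiplication operators are invertible on $H$ and smooth in $\theta$. So the family is smooth of order $(\beta,\dots,\beta)$ by \eqref{allS}. On $D_i$ the field equals $e^{\theta_i}X$, so \eqref{T} shows that the family is resolvable of the same order. Theorems~\ref{quad} and \ref{learn} therefore hold with $\rho=4\alpha/(dk)$.

\subsection{Linear Inverse Problems at Every Noise Level}\label{sec:linear}
The constants above depend on the evidence, as do those in \cite{Sprungk,GHHH}. For linear problems we can avoid this by working with the posterior law of the hyperparameter. Let
\[
y=Gu^\dagger+\sigma\xi,\qquad\Phi(u)=\frac{|Gu-y|^2}{2\sigma^2},
\]
where $G:\mX\to\R^J$ is bounded and linear and $\xi$ is standard normal. Let $u^\dagger\sim\gamma_{h^\dagger,\Sigma^\dagger}$ be independent of $\xi$, with $h^\dagger\in H$ and $\Sigma^\dagger\ge0$ bounded. The case $\Sigma^\dagger=0$ is the frequentist setting, with a fixed truth in $H$.

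\begin{theorem}\label{linear}
Assume condition (a) of Theorem~\ref{main}, and let $\mu_\theta=\gamma_{0,\Sigma_\theta}$ be as in condition (b). There is a function $\Lambda(y)$ such that, for all probability measures $\varpi,\varpi'$ on $\Theta$,
\[
\W_1\Big(\int\nu_\theta\,\dd\varpi,\int\nu_\theta\,\dd\varpi'\Big)\le\Lambda(y)\,\zeta_\beta(\varpi,\varpi'),
\]
and $\E\Lambda(y)\le C$ with $C$ independent of $G$, $J$ and $\sigma$. In particular, for every hyperprior $\pi$, the posterior $\nu_\pi$ is within $C\Lambda(y)n^{-\beta/k}$ of a mixture of $n$ Gaussian measures.
\end{theorem}

\begin{proof}
After rescaling $G$ and $y$ we may take $\sigma=1$. No constant below depends on $G$ or $J$. Let $G^*:\R^J\to H$ be the adjoint of $G|_H$, and put
\[
Q=G^*G|_H,\qquad P=(I+Q)^{-1/2},\qquad\bar m=P^2G^*y .
\]
Gaussian conditioning gives $\nu_\theta=\gamma_{\Gamma_\theta G^*y,\,\Gamma_\theta}$ with $\Gamma_\theta=(\Sigma_\theta^{-1}+Q)^{-1}$. Set
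\[
\tilde\Sigma_\theta=(I-P^2+P\Sigma_\theta^{-1}P)^{-1},\qquad B_\theta=\tilde\Sigma_\theta P(I-\Sigma_\theta^{-1}).
\]
Then $\Gamma_\theta=P\tilde\Sigma_\theta P$, and the resolvent identity gives $\Gamma_\theta G^*y=\bar m+PB_\theta\bar m$. Since $0\le P\le I$, we have $R^{-1}\le\tilde\Sigma_\theta\le R$, and each derivative of $\tilde\Sigma_\theta$ and $B_\theta$ is bounded by a constant.

We now take $\tilde X=PX$ as the reference Gaussian element, and identify its Cameron--Martin space with $H$ through $P$. Relative to $\tilde X$, the translate of $\nu_\theta$ by $-\bar m$ has parameters $(PB_\theta\bar m,\tilde\Sigma_\theta)$. We have $\E\|\tilde X\|\le\E\|X\|$. By Anderson's inequality and \eqref{borell}, the corresponding functional $\tilde K_\lambda$ satisfies $\E\tilde K_\lambda(\tilde X)\le C\lambda^{1-1/\beta}$. So \eqref{allS} holds for $\tilde X$ with a uniform constant.

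It remains to control the means. Put $[v]=\|v\|+\sup_{\lambda\le1}\lambda^{1/\beta-1}\tilde K_\lambda(v)$. Then $[Ph]\le C|h|$ for $h\in H$. Restricting to dyadic $\lambda$ and using the Poincar\'e inequality, we find for bounded $T$ that
\[
\E\,[PTX]\le C\|T\|\Big(1+\sum_{j\ge0}2^{-j/\beta}\Big)\le C\|T\| .
\]
The vector $\bar m$ is Gaussian in $H$. Its mean $P^2Qh^\dagger$ has norm at most $|h^\dagger|$, and its covariance satisfies
\[
P^2Q\Sigma^\dagger QP^2+P^2QP^2\le(\|\Sigma^\dagger\|+1)I .
\]
Hence $\E\,[PB\bar m]\le C\|B\|$ for every bounded $B$. Let
\[
L=1+\max_{i\le k,\ 0\le r\le M}\ \sup_\theta\,[P\partial_i^rB_\theta\,\bar m].
\]
On the unit cube, the supremum of the norm of a smooth function is at most the sum of the integrals of the norms of its derivatives of order at most one in each variable. Thus $\E L\le C$. Since $L-1$ is a seminorm of a Gaussian vector, Fernique's theorem gives $\E e^{tL}\le C_t$ for every $t$.

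Let $\psi$ be $1$-Lipschitz with $\psi(\bar m)=0$. Corollary~\ref{curve}, applied with $a=1$ and the reference element $\tilde X$, shows that $\theta\mapsto\nu_\theta(\psi)$ has $\CC^\beta$ norm at most $\Lambda=CL^\beta e^L$. This proves the inequality. For the last assertion, apply Lemma~\ref{approx}(i) to $\dd\varpi=(Z_\theta/Z_\pi)\,\dd\pi$.
\end{proof}

\section{Conclusion}
In the Wasserstein metric, mixing over Gaussian measures on a function space smooths the hyperprior to a finite order, and the small ball exponent determines that order. This answers the question of \cite{GHHH} about distances between hierarchical Gaussian fields for compact smooth families with a common Cameron--Martin space. It also gives sharp rates for discretizing and for learning such priors.

Some questions remain. We have not determined the best power of the logarithm in \eqref{two}, which may depend on the geometry of $\mX$. Hyperparameters that change the Cameron--Martin space, such as the Mat\'ern exponent $\alpha$, are not covered. Finally, Theorem~\ref{linear} concerns linear problems and perturbations of the posterior law of the hyperparameter. We have not proved a noise-uniform version of \eqref{upper} itself.

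\end{document}
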